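# A sharp threshold for unwrapping noisy modulo 1 samples of a function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:[0,1]^d\to\mathbb R$ be an unknown function with Hölder smoothness $\beta>0$ and Hölder constant $M$, observed at $n$ grid points through $y_i=(f(x_i)+\eta_i)\bmod 1$. We determine how large $M$ can be if $f$ is to be recovered, up to the ambiguity inherent in the grid. For $d=1$ there is an all-or-nothing transition at $M=(Kn/\log n)^\beta$: almost every sample can be unwrapped below this value, and almost none above it. The constant $K$ is given by a variational problem. For $d\ge2$, recovery is possible exactly when $M=o(n^{\beta/d})$. There we find the exact exponent of the minimax fraction of wrongly unwrapped samples, and the sharp threshold for making no error. A polynomial time algorithm attains all these limits. The results hold for every $\beta$ and for Gaussian noise of any fixed variance. For $\beta>1$ they cover functions that wrap polynomially many times between adjacent samples.

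## 1 Introduction

A self-reset analog-to-digital converter records its input modulo a threshold, in order to capture signals far larger than that threshold [2]. In radar interferometry and magnetic resonance imaging the same folding is imposed by physics, and undoing it is called *phase unwrapping*. Both settings raise the same question: how large a signal can be recovered from $n$ noisy folded samples?

Cucuringu and Tyagi [6, 7] posed the problem for Hölder functions. They proposed to denoise the samples on the unit circle and to unwrap them afterwards, and the denoising stage was studied further in [19]. The strongest recovery guarantees we know of are due to Fanuel and Tyagi [8, 9], who obtain the usual nonparametric rates for fixed $M$. For Lipschitz functions their bounds remain informative while $M\lesssim(n/\log n)^{1/d}$, with no sharp constant and no converse. Whatever the smoothness, their unwrapping step needs Itoh's condition [13] that $f$ change by less than $1/2$ between neighbouring samples.

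Higher order differences remove Itoh's condition [2, 12], but their guarantees require small bounded noise. Random noise has been treated when $f$ is a single polynomial [14]. Garban and Sepúlveda [11] proved a phase transition in a different problem, where $f$ is a Gaussian free field observed modulo 1 without noise.

This paper finds the limits of the problem of [6] under random noise. Its contributions are as follows.

1. For $d=1$, the minimax fraction of wrongly unwrapped samples jumps from $0$ to $1$ at $M=(Kn/\log n)^\beta$ (Theorem 1). In the setting of [6], where $\beta\le1$, we compute $K$ in closed form.
2. For $d\ge2$ the logarithm disappears. We obtain the exact exponent of the same fraction (Theorem 2), and the sharp threshold for unwrapping every sample (Corollary 1).
3. Below these limits, $f$ can be estimated at the rate of regression without folding, including its dependence on $M$ (Theorem 3).

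Our algorithm is of the patch based type that [6] suggested as future work. Several of its ingredients are borrowed. Polynomial fitting on patches [10] and $\ell_1$ unwrapping [5] are established practice. The scheme of local estimation, stitching and refinement gave sharp thresholds for community recovery in [4]. Synchronization on grids is studied in [1], and a Peierls argument for modulo data appears in [11]. Our last stage is an estimator built from pairwise tests, as in [3].

**Outline of paper.** Section 2 states the problem. Section 3 introduces the constants that govern it, and Section 4 describes the algorithm. Section 5 contains the main results and derives them from lemmas proved in the appendix. Section 6 lists open questions.

## 2 Problem setup

Fix $d\ge1$ and $\beta=\ell+\alpha$, where $\ell\ge0$ is an integer and $\alpha\in(0,1]$. For a convex set $\Omega$ and $g\in C^\ell(\Omega)$, put
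$$[g]_\Omega=\max_{|k|=\ell}\ \sup_{x\ne x'\in\Omega}\frac{|\partial^kg(x)-\partial^kg(x')|}{|x-x'|^\alpha},$$
and let $\Sigma(M)=\{f:[f]_{[0,1]^d}\le M\}$. On the grid $\mathcal X=\{0,1/N,\dots,1\}^d$, which has $n=(N+1)^d$ points, we observe
$$y(x)=(f(x)+\eta_x)\bmod1 .$$

The $\eta_x$ are i.i.d., and $\eta_x\bmod1$ has a fixed known density $p$, viewed as a 1-periodic function. We assume that $p$ is bounded, even, non-increasing on $[0,1/2]$ and not a.e. constant, and that $\int_0^1\sqrt{p(y)p(y-1/2)}\,dy>0$. This includes the following two models.

1. **Gaussian noise** of any variance $\sigma^2>0$.
2. **Uniform noise** on $[-\gamma,\gamma]$ with $1/4<\gamma<1/2$. This is the range in which unwrapping the raw samples fails in the experiments of [6].

An *alias* is a polynomial of total degree at most $\ell$ that takes integer values on $N^{-1}\mathbb Z^d$. The aliases form a group $\mathcal Q$ of rank $D=\binom{\ell+d}{d}$, with basis $\prod_i\binom{Nx_i}{k_i}$, $|k|\le\ell$. Adding an alias to $f$ changes neither the data nor $[f]$, so $f$ can be recovered only up to $\mathcal Q$ (compare [14]). For $\beta\le1$ this is the usual global integer shift. We define
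$$\operatorname{err}(\hat f,f)=\min_{q\in\mathcal Q}\frac1n\#\{x\in\mathcal X:|\hat f(x)-f(x)-q(x)|\ge\tfrac12\},\qquad \mathcal R_n(M)=\inf_{\hat f}\sup_{f\in\Sigma(M)}\mathbb E\operatorname{err}(\hat f,f).$$
The fraction of samples that are off by half a period is a standard benchmark in phase unwrapping [15]. Note that $\mathcal R_n(M)$ is non-decreasing in $M$.

**Notation.** We write $\nu=nM^{-d/\beta}$ and $\|h\|_{C^\ell(\Omega)}=\max_{|k|\le\ell}\sup_\Omega|\partial^kh|$. Positive constants $C,c'$ may change from line to line, and never depend on $n$, $M$ or $f$.

## 3 The cost of a wrong fold

The ability of one sample to reveal a shift by $t$ is measured by the Bhattacharyya distance
$$B(t)=-\log\int_0^1\sqrt{p(y)p(y-t)}\,dy .$$
Writing $\sqrt p$ as a mixture of indicators of centred arcs shows that $B$ is non-decreasing on $[0,1/2]$. It is therefore bounded. It is also continuous, even and 1-periodic, and it vanishes only on $\mathbb Z$.

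Two functions are hard to distinguish when their difference $g$ makes $\int B(g)$ small. On the line, $g$ can pass from one integer to another and stay there. The cost of such a *slip* is
$$K=\inf\Big\{\int_{\mathbb R}B(g):\ [g]_{\mathbb R}\le2,\ \ g=0\text{ near }-\infty,\ \ g\text{ is a nonzero integer near }+\infty\Big\}.$$
In higher dimension the cheapest errors are bumps, possibly at the boundary. For $0\le j\le d$, let $\Omega_j=[0,\infty)^j\times\mathbb R^{d-j}$ and
$$K_j=\inf\Big\{\int_{\Omega_j}B(g):\ [g]_{\Omega_j}\le2,\ \ g\text{ has bounded support},\ \ \max|g|\ge1\Big\}.$$

**Lemma 1.** *These constants are positive and finite, and $K_j\le K_0$. If $\beta\le1$, then*
$$K=\frac1\beta\int_0^{1/2}(\tfrac12-t)^{1/\beta-1}B(t)\,dt .$$
*If $\beta=1$, then $K_j=2^{-j-d}\,d\,\omega_d\int_0^1t^{d-1}B(t)\,dt$, where $\omega_d$ is the volume of the unit ball.*

From now on we dilate the cube, the grid and the aliases by $L=M^{1/\beta}$. Then $f$ is defined on $[0,L]^d$ with $[f]\le1$. The grid has spacing $1/m$, where $m=N/L$, so that $m^d/\nu\to1$ as $N\to\infty$. A *cell* is a cube $k+[0,1)^d$ with $k\in\mathbb Z^d$; points on the upper faces of $[0,L]^d$ are assigned to the last cells. The *energy* of $g$ on a set $A$ is
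$$E_A(g)=m^{-d}\sum_{x\in A\cap\mathcal X}B(g(x)).$$

When $\beta>1$, the slope of $g$ is unrestricted, and $E_A(g)$ need not be close to $\int_AB(g)$. The next lemma overcomes this.

**Lemma 2.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for large $m$. If $Q$ is a cell, $[g]_Q\le2$ and $E_Q(g)<c$, then $\|g-q\|_{C^\ell(Q)}\le\varepsilon$ for some alias $q$.*

When this conclusion holds, we say that $g$ is *locked to $q$* on $Q$. We always take $\varepsilon<e^{-d}/12$ and $m\ge\ell+1$. Then
$$\text{if $g$ is locked to $q$ and to $q'$ on two cells whose closures meet, then } q=q'. \tag{3.1}$$
Indeed, Taylor expansion at a common point gives $|q-q'|\le2\varepsilon e^d<1$ on either cell. So $q-q'$ vanishes at all grid points of that cell, and hence identically.

## 4 A patch based method for unwrapping modulo 1 samples

The method uses an integer $R$, numbers $0<\kappa\le\varepsilon$, and a continuous positive 1-periodic function $w$ close to $\sqrt p$. They are chosen in Section 5, independently of $n$ and $M$.

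Increase $M$ so that $L$ is a multiple of $R$ and $L\ge2R$. Divide $[0,L]^d$ into cubic *blocks* of $R^d$ cells, and let $G$ be the nearest neighbour graph of the blocks. The *patch* $P_b$ is the union of the block $b$ and all blocks touching it.

### 4.1 Denoising on a patch

Consider the functions on $P_b$ with seminorm at most 1 whose Taylor polynomial of degree $\ell$ vanishes at a fixed corner. By the Arzelà–Ascoli theorem, this set contains a finite $\kappa/2$-net $\mathcal N^0$ in the uniform norm. Put
$$\mathcal N_b=\mathcal N^0+s^{-1}\mathcal Q,\qquad s=\lceil2D(4Rm)^\ell/\kappa\rceil .$$
The binomial basis of $\mathcal Q$, translated to a grid point of $P_b$, is bounded by $(4Rm)^\ell$ on $P_b$. Hence every $f$ with $[f]\le1$ is within $\kappa$ of $\mathcal N_b$ on $P_b$. The set $\mathcal N_b$ consists of $O(m^{\ell D})$ classes modulo $\mathcal Q$, and the score
$$S_b(\varphi)=\sum_{x\in P_b\cap\mathcal X}\log w\big(y(x)-\varphi(x)\big)$$
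is constant on each class. It can therefore be maximized by enumeration.

### 4.2 Unwrapping stage and main algorithm

Say that $g$ *matches* the alias $q$ on the block $b$ if $|g-q|<1/2$ at all grid points of more than half of the cells of $b$. There is at most one such $q$, and it is found by rounding and interpolating on each cell. Let $\|q\|_1$ be the $\ell_1$ norm of the coordinates of $q$ in the basis of Section 2.

**Algorithm 1.**

1. *Denoising.* For each block $b$, find a maximizer $\hat\varphi_b$ of $S_b$ over $\mathcal N_b$.
2. *Unwrapping.* Orient the edges of $G$. For each edge $(b,b')$, let $a_{bb'}$ be the alias matched by $\hat\varphi_b-\hat\varphi_{b'}$ on $b$, or $0$ if there is none. Find aliases $q_b$ minimizing $\sum_{(b,b')}\|q_b-q_{b'}-a_{bb'}\|_1$, and set $\psi_b=\hat\varphi_b-q_b$.
3. *Refinement.* Let $\mathcal C_b$ be the set of $\varphi\in\mathcal N_b$ such that $\varphi-\psi_b$ matches $0$ on $b$. Call $\varphi\in\mathcal C_b$ *defeated* at a grid point $x\in b$ if some $\varphi'\in\mathcal C_b$ has $S_b(\varphi')\ge S_b(\varphi)$ and $|\varphi'(x)-\varphi(x)|\ge1-3\varepsilon$. Output as $\hat f(x)$ the midpoint of the smallest and largest undefeated values at $x$, or $\psi_b(x)$ if there are none.

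The set $\mathcal C_b$ has at most one element in each class. So Steps 1 and 3 take $O(nm^{2\ell D})$ arithmetic operations and evaluations of fixed functions. The minimization in Step 2 splits into $D$ totally unimodular linear programs, and for $d=1$ it is a running sum.

## 5 Analysis for the random noise model

**Theorem 1.** *Let $d=1$, $M_n^*=(Kn/\log n)^\beta$ and $\theta\in(0,1)$. As $n\to\infty$:*

1. *If $M\le(1-\theta)M_n^*$, then $\mathcal R_n(M)\to0$. Algorithm 1 achieves this in time $n(\log n)^{O(1)}$.*
2. *If $M\ge(1+\theta)M_n^*$, then $\mathcal R_n(M)\to1$.*

**Theorem 2.** *Let $d\ge2$. For every $\delta>0$ there is $C_0$ such that, whenever $M\ge C_0$ and $\nu=nM^{-d/\beta}\ge C_0$,*
$$\max_{0\le j\le d}M^{-j/\beta}e^{-(K_j+\delta)\nu}\ \le\ \mathcal R_n(M)\ \le\ \max_{0\le j\le d}M^{-j/\beta}e^{-(K_j-\delta)\nu}.$$
*Algorithm 1 achieves the upper bound in polynomial time.*

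The proof also gives the threshold for making no error.

**Corollary 1.** *Let $d\ge2$, $\theta\in(0,1)$ and $\Gamma=\max_{0\le j<d}(d-j)/(dK_j)$. If $\nu\ge(1+\theta)\Gamma\log n$, then Algorithm 1 has $\inf_{f\in\Sigma(M)}\mathbb P(\operatorname{err}=0)\to1$. If $\nu\le(1-\theta)\Gamma\log n$, this infimum tends to $0$ for every estimator.*

For the last result, let $\operatorname{mse}(\hat f,f)=\min_{q\in\mathcal Q}\frac1n\sum_{x\in\mathcal X}\min\{1,|\hat f-f-q|^2(x)\}$.

**Theorem 3.** *Let $M\ge1$ and let $\nu$ exceed a suitable constant. If $d=1$, assume also that $M\le(1-\theta)M_n^*$ for a fixed $\theta>0$. Then a polynomial time estimator satisfies*
$$\sup_{f\in\Sigma(M)}\mathbb E\operatorname{mse}(\hat f,f)\le C\nu^{-2\beta/(2\beta+d)}.$$
*If $B(t)=O(t^2)$, as for Gaussian noise, this is optimal up to the constant.*

We comment on these statements before proving them.

**1.** For $d\ge2$, Theorem 2 and monotonicity show that $\mathcal R_n(M)\to0$ if and only if $\nu\to\infty$. When $1\ll\nu\ll\log n$, the boundary terms are negligible and $\mathcal R_n(M)=e^{-(K_0+o(1))\nu}$. The rate in Theorem 3 is the classical rate of regression without folding [17].

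**2.** For Lipschitz functions, $K=\int_0^{1/2}B$, and in the plane $K_0=\pi K/2=1/\Gamma$. For uniform noise, $K=1-2\gamma-(2\gamma-\frac12)\log\frac{2\gamma}{4\gamma-1}$.

**3.** For $\beta>1$, the recoverable functions include those that change by $n^{(\beta-1)/d-o(1)}$ periods between adjacent samples. The alias is removed by mild side information. For example, if $f$ vanishes on a known subcube of fixed volume in $[0,1]^d$ and the error is small, it is the unique alias within $1/2$ of $\hat f$ on two thirds of the samples in that subcube.

### Proof of the upper bounds

Fix a small $\delta\in(0,1)$. Put $H=K-\delta>0$ if $d=1$, and $H=4d3^d(K_0+1)+1$ if $d\ge2$. The main deterministic step describes the functions of bounded energy.

**Lemma 3.** *There are $\varepsilon$, $R$ and $c\in(0,H)$ such that the following holds for large $m$. If $[g]_{P_b}\le2$ and $E_{P_b}(g)\le H$, then there is an alias $q(g)$ with these properties.*

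1. *In each block of $P_b$, $g$ is locked to $q(g)$ on more than $3/4$ of the cells. If $E_{P_b}(g)<c$, it is locked to $q(g)$ on all of them.*
2. *If $d\ge2$, $b$ touches exactly $j$ facets of $[0,L]^d$, and $|g-q(g)|\ge1-4\varepsilon$ somewhere in $b$, then $E_{P_b}(g)\ge K_j-\delta$.*

Fix $f$, and for each $b$ fix $\varphi_b^0\in\mathcal N_b$ within $\kappa$ of $f$. A *rival* is any $\varphi\in\mathcal N_b$ with $S_b(\varphi)\ge S_b(\varphi_b^0)$. In particular $\hat\varphi_b$ is a rival.

**Lemma 4.** *Let $\delta_1=\min\{\delta,c/2\}$. One can choose $w$ and $\kappa$ so that, for large $m$ and all $f$, $b$, $t$,*
$$\mathbb P\big(\text{some rival }\varphi\text{ has }E_{P_b}(\varphi-f)\ge t\big)\le e^{-(t-\delta_1)m^d}.$$

Call $b$ *good* if all its rivals have $E_{P_b}(\varphi-f)\le H$. A block is bad with probability at most $\pi_0=e^{-(H-\delta)m^d}$. Put $q_b^*=q(\hat\varphi_b-f)$ for good blocks and $q_b^*=0$ otherwise. Let $e_b=q_b^*-q_b$ be the offset left after Step 2.

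**Lemma 5.** *For any two blocks, $\mathbb P(e_b\ne e_{b_0})$ is at most $L\pi_0$ if $d=1$, and at most $C\pi_0^{1/(4d3^d)}$ if $d\ge2$.*

Fix $b_0$ and let $q=e_{b_0}$. Suppose that $b$ is good and $e_b=q$. Then $\psi_b-f$ is locked to $q$ on more than $3/4$ of the cells of $b$, so $\varphi_b^0+q\in\mathcal C_b$. Any two undefeated values at $x$ differ by less than $1-3\varepsilon$. Therefore, if $\varphi_b^0+q$ is undefeated at $x$,
$$|\hat f(x)-f(x)-q(x)|<\tfrac12(1-3\varepsilon)+\varepsilon<\tfrac12 .$$

Suppose instead that it is defeated by $\varphi\in\mathcal C_b$. Then $\varphi$ is a rival, and Lemma 3 applies to $g=\varphi-f$. By counting, there is a cell of $b$ on which $g$ is locked to $q(g)$, $\psi_b-f$ is locked to $q$, and $|\varphi-\psi_b|<1/2$ at the grid points. At those points $|q(g)-q|<1$, so $q(g)=q$. Consequently $|g-q(g)|(x)\ge1-4\varepsilon$. By Lemma 3, the energy of $g$ is at least $c$ if $d=1$, and at least $K_j-\delta$ if $d\ge2$.

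By Lemmas 4 and 5, the probability that $b$ contains a grid point with $|\hat f-f-q|\ge1/2$ is thus at most
$$e^{-cm/2}+(L+1)e^{-(K-2\delta)m}\quad(d=1),\qquad\quad Ce^{-(K_j-2\delta)m^d}\quad(d\ge2). \tag{5.1}$$

For Theorem 1, run the algorithm with $M=(1-\theta)M_n^*$. Then $Km\sim(1-\theta)^{-1/\beta}\log n$ and $L\le n$, so (5.1) tends to $0$ when $\delta$ is small.

For Theorem 2, at most $CL^{d-j}$ blocks touch exactly $j$ facets, and each holds a fraction at most $CL^{-d}$ of the samples. The risk is therefore at most $C\sum_jL^{-j}e^{-(K_j-2\delta)m^d}$. For large $C_0$, the constant, the rounding of $L$ and the ratio $m^d/\nu$ are absorbed by adjusting $\delta$.

For Corollary 1, run the algorithm with $\nu=(1+\theta)\Gamma\log n$. The probability of any error is at most $C\sum_jL^{d-j}e^{-(K_j-2\delta)m^d}$. Since $L\le n^{1/d}$, this tends to $0$ for small $\delta$. ∎

### Proof of the lower bounds

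**Lemma 6.** *Let $W$ be a set of grid points and $a\in\mathbb R$. Let $P^\pm$ be the laws of $\big((a\pm g(x)/2+\eta_x)\bmod1\big)_{x\in W}$, and put $V=\sum_{x\in W}B(g(x))$. Then*
$$\int\min(dP^+,dP^-)\ge\max\big\{e^{-V-C\sqrt{|W|}},\ \tfrac12e^{-2V}\big\}.$$

We use families $f_\xi$ indexed by signs $\xi_k=\pm1$. There will be disjoint windows $W_k$ such that the samples in $W_k$ have a law $P_k^{\xi_k}$ as in Lemma 6, while the law of the other samples does not depend on $\xi$.

Splitting off the common part of $P_k^+$ and $P_k^-$ gives the standard erasure representation of such data. Each $k$ is *erased* with probability $\int\min(dP_k^+,dP_k^-)$, independently of $\xi$ and of the other indices. The samples of an erased window are drawn from a law that does not depend on $\xi_k$. Let $\mathcal E$ be the erased set.

**Dimension $d\ge2$.** Fix $j$, and take $g$ admissible for $K_j$ with $\int B(g)<K_j+\delta/2$. Replacing $g$ by $\lambda^\beta g(\cdot/\lambda)$ with $\lambda$ slightly above 1, we may assume that $|g|>1$ on a ball. Set
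$$f_\xi=\tfrac12\sum_k\xi_k\,g(\cdot-v_k),\qquad v_k\in\{0\}^j\times\big(S\mathbb Z\cap[S,L-S]\big)^{d-j},$$
with independent uniform signs and a large constant $S$.

Points in different supports satisfy $|x-x'|^\alpha\ge\|g\|_{C^\ell}$, and every other pair of points involves at most one term. Hence $[f_\xi]\le1$. For large $L$ there are at least $c'L^{d-j}$ terms, and their supports cover at most a quarter of the grid. By Lemma 6 and convergence of Riemann sums, each index is erased with probability at least $e^{-(K_j+\delta/2)m^d}$ for large $m$.

A nonzero alias vanishes on a fraction at most $\ell/(N+1)$ of the grid. So if $q\ne0$, then $|f_\xi-f_{\xi'}-q|\ge1$ on at least half of the grid. If $q=0$, the same inequality holds on a ball for each $k$ with $\xi_k\ne\xi'_k$. Hence every $\hat f$ satisfies
$$\operatorname{err}(\hat f,f_\xi)+\operatorname{err}(\hat f,f_{\xi'})\ge c'L^{-d}\,\#\{k:\xi_k\ne\xi_k'\}. \tag{5.2}$$
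Let $\xi'$ be $\xi$ with its erased signs reversed. Then $(\xi',y)$ has the law of $(\xi,y)$, so
$$2\mathcal R_n(M)\ge c'L^{-d}\,\mathbb E|\mathcal E|\ge c'L^{-j}e^{-(K_j+\delta/2)m^d}.$$
This completes Theorem 2.

Given $y$, $\mathcal E$ and the other signs, the erased signs are uniform. By (5.2), at most one choice of them gives zero error. So $\mathbb P(\operatorname{err}=0)\le\mathbb E\,2^{-|\mathcal E|}\le e^{-\mathbb E|\mathcal E|/2}$. For Corollary 1 we may assume $\nu=(1-\theta)\Gamma\log n$, by monotonicity. Then $L=n^{1/d-o(1)}$, and $\mathbb E|\mathcal E|\to\infty$ if $j$ attains $\Gamma$ and $\delta$ is small. ∎

**Dimension $d=1$.** Here we use slips. With independent signs they add up to a random walk, which leaves the Hölder class when $\beta<1/2$. We need signs that are tightly balanced on every interval, yet individually almost free.

**Lemma 7.** *For $s=2^h$ there is a law on $\{\pm1\}^s$ with two properties. Reversing one sign changes the probability by a factor at most $e^{2/h}$. With probability tending to 1 as $h\to\infty$, every interval $I$ has $|\sum_{k\in I}\xi_k|\le2h^5$.*

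We may take $M=(1+\theta)M_n^*$, so that $Km\le(1-\theta')\log n$ for some $\theta'>0$. Choose a slip $g$ with $\int B(g)\le(1+\theta'/2)K$, equal to $0$ on $(-\infty,0]$ and to the integer $z\ne0$ on $[S,\infty)$. Let $s=2^h$ be maximal subject to $L/s\ge(\log n)^{6/\alpha}$, so that $s=n^{1-o(1)}$. Draw $\xi$ from Lemma 7, and put
$$f_\xi(x)=\tfrac12\sum_{k=0}^{s-1}\xi_k\,g(x-kL/s),\qquad W_k=[kL/s,\ kL/s+S].$$

If $[x,x']$ meets at most one window, the increment of $f_\xi^{(\ell)}$ over it is at most $|x-x'|^\alpha$. Otherwise $|x-x'|^\alpha\ge\frac12(\log n)^6$, while the increment is $O(h^5)$ on the event of Lemma 7. Thus $[f_\xi]\le1$ with probability $1-o(1)$. It suffices to show that $\mathbb E\operatorname{err}(\hat f,f_\xi)\to1$ for every estimator.

Since $z/2\equiv-z/2\pmod1$, the sign $\xi_k$ affects only the samples in $W_k$. By Lemma 6, it is erased with probability at least $n^{-1+\theta'/2}$ for large $n$. Fix a power of two $J$, and split the indices into $J$ equal intervals. With probability $1-o(1)$, each interval contains an erased index. Condition on this event, and select the first erased index in each interval.

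Let $\mathcal G$ be generated by $y$, $\mathcal E$ and the unselected signs. By Lemma 7, each pattern of the selected signs has conditional probability at most $e^{2J/h}2^{-J}$ given $\mathcal G$. Let $\xi'$ be a conditionally independent copy of $\xi$. Let $A$ and $A'$ be the sets of grid points that $\hat f$ unwraps correctly for $f_\xi$ and $f_{\xi'}$, with optimal aliases chosen by a fixed rule. By Jensen's inequality,
$$\frac{\mathbb E|A\cap A'|}n=\frac1n\sum_{x}\mathbb E\big[\mathbb P(x\in A\mid\mathcal G)^2\big]\ge\big(1-\mathbb E\operatorname{err}(\hat f,f_\xi)\big)^2. \tag{5.3}$$

On $A\cap A'$ we have $|f_\xi-f_{\xi'}-q|<1$ for some alias $q$. Also $|f_\xi-f_{\xi'}|\le J\|g\|_\infty$ everywhere. A nonconstant $q$ takes each integer value at most $\ell$ times, so in that case $|A\cap A'|=O(J)$.

Suppose that $q$ is constant. The selected windows contain $o(n)$ samples, and cut the rest of $[0,L]$ into $J+1$ pieces of length at most $2L/J$. On the $i$-th piece, $f_\xi-f_{\xi'}=zZ_i$, where $Z_i$ is the sum of $(\xi_k-\xi_k')/2$ over the first $i$ selected indices. So in both cases
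$$\frac{|A\cap A'|}n\le\frac2J\max_t\#\{i:Z_i=t\}+o(1).$$
The law of $(Z_i)$ is at most $e^{4J/h}$ times that of a lazy simple random walk. Hence the expected maximum is at most $\big(\sum_{i,i'}\mathbb P(Z_i=Z_{i'})\big)^{1/2}\le CJ^{3/4}$. The left side of (5.3) is therefore at most $CJ^{-1/4}+o(1)$, with $C$ absolute. Letting $J\to\infty$ completes Theorem 1. ∎

Theorem 3 follows from the same lemmas, and is proved in Appendix H.

## 6 Concluding remarks

Noisy modulo samples support a dynamic range of order $n^{\beta/d}$, reduced by a logarithmic factor only on the line, where a single slip displaces everything after it. Several questions remain. The nets in Algorithm 1 carry large constants, and we have not tested it numerically; a practical method with the same threshold would be valuable. We have kept the noise law fixed and known, and have considered only the uniform grid. Finally, for $d\ge2$ we do not know the smallest $\nu$ at which a positive fraction of the samples can be unwrapped.

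# Supplementary material

## A Proof of Lemma 1

Finiteness is clear. Translating a bump so that its peak is at the origin, and restricting it to $\Omega_j$, gives $K_j\le K_0$.

For positivity we use Lemma 2, which is proved independently below. Suppose that an admissible $g$ has $\int B(g)<c$. It is constant on all but finitely many cells, so for large $m$ every cell has energy below $c$. By (3.1), $g$ is locked to the same alias everywhere. That alias is $0$, since $g$ vanishes on some cell. Then $|g|\le\varepsilon$, a contradiction.

Let $\beta\le1$ and $0<t<1/2$. A slip must cross an interval of values of length $1-2t$ on which $\operatorname{dist}(\cdot,\mathbb Z)>t$. This takes a length at least $(\frac12-t)^{1/\beta}$. Hence
$$\int B(g)=\int_0^{1/2}\big|\{\operatorname{dist}(g,\mathbb Z)>t\}\big|\,dB(t)\ge\int_0^{1/2}(\tfrac12-t)^{1/\beta}\,dB(t).$$
Equality holds for $\frac12+\operatorname{sign}(x)|2x|^\beta$ clipped to $[0,1]$, whose seminorm is 2. Integration by parts gives the formula.

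Let $\beta=1$, and assume $g(u)\ge1$ after a change of sign. Each ray $u+rv$, with $v$ a unit vector in $\Omega_j$, stays in $\Omega_j$. Along it, $g$ takes every value $t\in(0,1)$ at some $r\ge(1-t)/2$, and has slope at most 2. The area formula gives
$$\int_0^\infty B(g(u+rv))\,r^{d-1}dr\ge\frac12\int_0^1B(t)\Big(\frac{1-t}2\Big)^{d-1}dt .$$
Integrate over $v$ and use $B(1-t)=B(t)$. Equality holds for $(1-2|x|)_+$. ∎

## B Proof of Lemma 2

The first step adapts self-correction of polynomials [16]. Writing $\Delta_v$ for the difference operator, the bound $[g]_Q\le2$ gives
$$|\Delta_{v_1}\cdots\Delta_{v_{\ell+1}}g|\le C\max_i|v_i|^\beta \tag{B.1}$$
whenever all points involved lie in $Q$. Take a small $\tau\le1/(2\ell+2)$, and $c<B(\tau)(\tau/2)^d/(\ell+1)$. Call a grid point *exceptional* if $\operatorname{dist}(g,\mathbb Z)>\tau$ there. Fewer than $cm^d/B(\tau)$ points of $Q$ are exceptional.

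Fix any grid point $x\in Q$. Consider the vectors $v\in m^{-1}\mathbb Z^d$ whose coordinates have size at most $\tau$ and point from $x$ towards the centre of $Q$. There are at least $(\tau m/2)^d$ of them, and each map $v\mapsto x+iv$ with $i\ge1$ is injective. So for some such $v$, none of $x+v,\dots,x+(\ell+1)v$ is exceptional. By (B.1),
$$\operatorname{dist}(g(x),\mathbb Z)\le\tau':=2^{\ell+1}\tau+C\tau^\beta .$$

Let $z(x)$ be the integer nearest to $g(x)$. Every mixed difference of $z$ of order $\ell+1$, with steps $1/m$ along the axes, is an integer of size at most $2^{\ell+1}\tau'+Cm^{-\beta}<1$. So all these differences vanish. By Newton's interpolation formula, $z$ is the restriction of an alias $q$.

The function $h=g-q$ has $[h]_Q\le2$, and $|h|\le\tau'$ at the grid points. We claim that $\|h\|_{C^\ell(Q)}\le\varepsilon$ once $\tau'$ and $1/m$ are small. Otherwise, take a sequence of counterexamples on one cell with $\tau'\to0$ and $m\to\infty$. Their Taylor remainders are uniformly bounded. So their Taylor polynomials are bounded on the grid, and have bounded coefficients. By the Arzelà–Ascoli theorem a subsequence converges in $C^\ell$. The limit vanishes identically, a contradiction. ∎

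## C Proof of Lemma 3

**A cutoff.** Let $\Xi$ be a closed box, possibly unbounded, with some facets marked. Let $\Omega$ be the region obtained by dropping the constraints given by those facets. Suppose that $\|h\|_{C^\ell}\le\varepsilon$ on the *collar*, the part of $\Xi$ within distance 1 of a marked facet. Let $\chi$ be a product of fixed smooth one-dimensional cutoffs with values in $[0,1]$, vanishing near the marked facets and equal to 1 off the collar. Extend $\chi h$ by zero to $\Omega$. Then
$$[\chi h]_\Omega\le[h]_\Xi+C_1\varepsilon,\qquad\int_\Omega B(\chi h)\le\int_\Xi B(h), \tag{C.1}$$
where $C_1$ depends only on $d$ and $\beta$.

The second inequality holds because $B$ is monotone on $[0,1/2]$. For the first, expand $\partial^k(\chi h)$ with $|k|=\ell$ by Leibniz's rule. Each term in which $\chi$ is differentiated is $O(\varepsilon)$ together with its gradient, so its $\alpha$-Hölder constant is $O(\varepsilon)$.

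The remaining term is $\chi u$ with $u=\partial^kh$. It suffices to consider $x,x'\in\Xi$, since an outside point can be replaced by the point where the segment leaves $\Xi$. If neither point is in the collar, there is nothing to prove. If $x'$ is in the collar, the increment is at most $|u(x)-u(x')|+\varepsilon|\chi(x)-\chi(x')|$. This proves (C.1).

Dilation turns a function of seminorm at most $2\lambda$ into one of seminorm at most 2, and multiplies $\int B$ by $\lambda^{d/\beta}$. We will use this to restore the constraint.

**Choice of constants.** Take $\varepsilon$ small in terms of $\delta$ and $H$, and take $c<H$ from Lemma 2. Put $T=\lceil H/c\rceil$ and $R=5T$. Then $g$ is locked on all but at most $T$ cells of $P_b$, and on all of them if $E_{P_b}(g)<c$.

If $g$ is locked to $q$ on some cell, then $h=g-q$ belongs to a fixed uniformly bounded and equicontinuous family on $P_b$. Since $B(h)=B(g)$ on the grid,
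$$\int_{P_b}B(h)=E_{P_b}(g)+o(1)\quad\text{uniformly as }m\to\infty. \tag{C.2}$$

**The case $d=1$.** Suppose that $g$ is locked to $q$ on one cell, and to $q'\ne q$ on a cell to its right. Since $g-q$ is bounded on $P_b$, the alias $q'-q$ is bounded on the second cell independently of $m$. A nonconstant alias takes at least $\lfloor m\rfloor/\ell$ distinct integer values there. So for large $m$, $q'-q$ is a nonzero integer $z$.

On the interval spanned by the two cells, apply (C.1) to $g-q$ at the left end. Then subtract $z$, apply (C.1) at the right end, and add $z$ back. After dilation we obtain a slip, and (C.2) gives
$$K\le(1+C_1\varepsilon)^{1/\beta}\,(K-\delta+o(1)).$$
This is false for small $\varepsilon$. So all locked cells have the same alias, which proves the lemma for $d=1$.

**The case $d\ge2$.** A *slab* is the set of cells of $P_b$ with one coordinate fixed. Call it *clean* if $g$ is locked on all its cells. In each direction, all but at most $T$ slabs are clean. Slabs are connected, and slabs in different directions intersect. By (3.1), all clean slabs therefore carry one alias $q(g)$. At most $T^d<R^d/4$ cells lie in no clean slab. This proves part 1.

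For part 2, enclose $b$ in a box $\Xi\subseteq\overline{P_b}$ as follows. On each side where $b$ touches the boundary of $[0,L]^d$, use that boundary. On every other side, the patch contains $R>T$ slabs beyond $b$. Use the outer facet of a clean one, and mark it. The region $\Omega$ is then congruent to $\Omega_j$.

Apply (C.1) to $h=g-q(g)$, which leaves $h$ unchanged on $b$. Let $u\in b$ satisfy $|h(u)|\ge1-4\varepsilon$. Add $\pm4\varepsilon\zeta(\cdot-u)$, where $\zeta$ is a fixed smooth bump with $\zeta(0)=1$ and the sign is that of $h(u)$. After dilation, the result is admissible for $K_j$. By (C.2),
$$K_j\le(1+C_2\varepsilon)^{d/\beta}\big(E_{P_b}(g)+o(1)+\omega(\varepsilon)\big).$$
Here $C_2$ and $\omega$ do not depend on $R$, and $\omega(\varepsilon)\to0$ by uniform continuity of $B$. Since $E_{P_b}(g)\le H$, part 2 follows for small $\varepsilon$ and large $m$. ∎

## D Proof of Lemma 4

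As $a\downarrow0$, both $\sqrt{p+a}$ and $p/\sqrt{p+a}$ converge to $\sqrt p$ in $L^2[0,1]$. Since $p$ is bounded, mollifying $\sqrt{p+a}$ gives a continuous positive $w$ such that both $w$ and $p/w$ are arbitrarily close to $\sqrt p$ in $L^2$. Moreover, $w(y)/w(y-v)\to1$ uniformly as $v\to0$, and $e^{-B}$ is bounded below. By the Cauchy–Schwarz inequality we can thus choose $w$, and then $\kappa\le\varepsilon$, so that
$$\int_0^1p(y)\frac{w(y-u)}{w(y-v)}\,dy\le\exp\Big(-B(u)+\frac{\delta_1}{2(4R)^d}\Big)\qquad\text{for all }u\text{ and all }|v|\le\kappa .$$
A patch has at most $(4Rm)^d$ samples. For each fixed $\varphi$, Markov's inequality gives
$$\mathbb P(\varphi\text{ is a rival})\le\mathbb E\,e^{S_b(\varphi)-S_b(\varphi_b^0)}\le e^{-(E_{P_b}(\varphi-f)-\delta_1/2)m^d}.$$
Score and energy depend only on the class of $\varphi$ modulo $\mathcal Q$. A union bound over the $O(m^{\ell D})$ classes finishes the proof. ∎

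## E Proof of Lemma 5

If adjacent blocks $b,b'$ are good, Lemma 3 shows that $\hat\varphi_b-\hat\varphi_{b'}$ is within $2\varepsilon$ of $q_b^*-q_{b'}^*$ on more than half of the cells of $b$. So $a_{bb'}=q_b^*-q_{b'}^*$.

Let $k_b\in\mathbb Z$ be one of the $D$ coordinates of $e_b$. Then $(k_b)$ minimizes $\sum|k_b-k_{b'}-r_{bb'}|$ for some integers $r_{bb'}$, which vanish on edges with two good ends. For $d=1$ the minimum is zero, so $k$ is constant when all blocks are good. This gives the first bound.

Let $d\ge2$, and suppose that $k_b>k_{b_0}$; the other case is symmetric. Let $U$ be the component of $\{k\ge k_b\}$ containing $b$, and let $W$ be the component of $G\setminus U$ containing $b_0$. Both $W$ and its complement are connected. Let $F$ be the set of edges between them, and put $r=|F|$.

On each edge of $F$, the value of $k$ is strictly smaller at the end in $W$. Raising $k$ by 1 on $W$ lowers the cost by 1 on each edge of $F$ with two good ends, and raises it by at most 1 on the others. By minimality, at least $r/2$ edges of $F$ have a bad end.

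To count such cuts, call two edges adjacent if they lie on a common unit square. Then $F$ is connected, by the following argument of [18]. Suppose $F=F_1\sqcup F_2$, with both parts nonempty and no square meeting both. Every square then has an even number of edges in $F_1$, and so does every cycle, since squares generate the cycle space. But $W$ and its complement are connected, so some cycle meets $F$ in exactly one edge of each part. This is a contradiction.

The bounding box of $F$ therefore has sides at most $r$. If it spans $G$ in no direction, its complement is connected because $d\ge2$, and so the box contains $b$ or $b_0$. If it does span $G$, then $G$ has side at most $r$. In both cases $F$ lies within $\ell_\infty$ distance $r$ of $b$ or of $b_0$. Since adjacency has bounded degree, there are at most $C^r$ possible cuts of size $r$.

Among the at most $2r$ endpoints of $F$, at least $r/(4d)$ are bad. At least $r/(4d3^d)$ of these are congruent to each other modulo 3. Such blocks have disjoint patches, so they are bad independently. Hence
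$$\mathbb P(k_b\ne k_{b_0})\le\sum_{r\ge1}(4C)^r\pi_0^{r/(4d3^d)}.$$
Summing over the $D$ coordinates proves the bound for small $\pi_0$. Otherwise it holds after enlarging the constant. ∎

## F Proof of Lemma 6

We may take $a=0$. Let $P^0=e^V\sqrt{dP^+dP^-}$, which is a product probability measure, and let $\Lambda=\sum_x\Lambda_x=\log(dP^+/dP^-)$. By Jensen's inequality,
$$\int\min(dP^+,dP^-)=e^{-V}\,\mathbb E_{P^0}e^{-|\Lambda|/2}\ge\exp\big(-V-\tfrac12\mathbb E_{P^0}|\Lambda|\big).$$
The inequality $\sqrt{uv}\log^2(u/v)\le3(u+v)$ gives $\mathbb E_{P^0}\Lambda_x^2\le6e^{B(1/2)}$. Since $p$ is even, the reflection $y\mapsto-y$ preserves $P^0$ and reverses $\Lambda_x$. The $\Lambda_x$ are thus independent and centred, and $\mathbb E_{P^0}|\Lambda|\le C\sqrt{|W|}$.

The second bound follows from the Cauchy–Schwarz inequality, which gives $e^{-2V}\le\int\min\cdot\int\max\le2\int\min$. ∎

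## G Proof of Lemma 7

Write $\xi(I)=\sum_{k\in I}\xi_k$ and $u(t)=e^{-|t|/h^2}$. Define
$$\mu(\xi)\ \propto\ \prod_Iu(\xi(I)),$$
where $I$ runs over the dyadic intervals of length at least 2. Each index lies in $h$ of them, so reversing a sign changes $\log\mu$ by at most $2/h$.

Call a nonnegative function on $2\mathbb Z$ *bell-shaped* if it is even and non-increasing in $|t|$. Products of such functions are bell-shaped. So are their convolutions, as one sees by decomposing them into indicators of centred intervals.

Given $\xi(I)=t$, the weight factorizes, and $\mu(\xi(I)=t)\propto a_I(t)\,u(t)\,o_I(t)$. Here $a_I$ sums the factors of proper subintervals of $I$ over the signs in $I$. Likewise $o_I$ sums the factors of intervals not contained in $I$ over the other signs.

For $|I|=2$ we have $a_I(0)=2$ and $a_I(\pm2)=1$. For the whole index set, $o_I=1$. If $I$ has halves $I'$ and $I''$, then
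$$a_I=(ua_{I'})*(ua_{I''}),\qquad o_{I'}=(uo_I)*(ua_{I''}),$$
where the second identity uses that $a_{I''}$ is even. By induction, all $a_I$ and $o_I$ are bell-shaped. Hence $\mu(\xi(I)=t)\le u(t)\,\mu(\xi(I)=0)\le u(t)$.

It follows that some dyadic interval has $|\xi(I)|>h^4$ with probability at most $s(s+1)e^{-h^2}\to0$. Every interval is a disjoint union of at most $2h$ dyadic intervals and singletons, which gives the claim. ∎

## H Proof of Theorem 3

**Upper bound.** Run Steps 1 and 2 of Algorithm 1. Rounding $L$ changes $m$ by a bounded factor. For $d=1$ we still have $Km\ge(1+\theta')\log n$ for some $\theta'>0$. Let $q=e_{b_0}$. By Lemmas 3–5 with $\delta$ small, each block $b$ has the following property with probability at least $1-Ce^{-c'm^d}$:
$$h=f+q-\psi_b\quad\text{satisfies}\quad\|h\|_{C^\ell(b)}\le\varepsilon\quad\text{and}\quad[h]_b\le2 .$$

We now apply local polynomial regression, as in [9], to the residuals. The assumptions on $p$ give $\rho=\mathbb E\cos2\pi\eta>0$. On the grid,
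$$Y:=\rho^{-1}\sin2\pi(y-\psi_b)=\sin2\pi h+\zeta_1\sin2\pi h+\zeta_2\cos2\pi h,$$
where $\zeta_1=\rho^{-1}\cos2\pi\eta-1$ and $\zeta_2=\rho^{-1}\sin2\pi\eta$ are bounded and centred.

Split $b$ into cubes of side $r=1/\lceil m^{d/(2\beta+d)}\rceil$. On the grid points of one cube, let $\Pi_k$ be the orthogonal projection onto polynomials of degree at most $k$. On that cube, $\sin2\pi h$ and $\cos2\pi h$ are within $Cr^\beta$ of bounded polynomials of degree at most $\ell$. For such a polynomial $a$, duality gives $\|\Pi_\ell(a\zeta)\|_2\le\|a\|_\infty\|\Pi_{2\ell}\zeta\|_2$. Therefore
$$\|\Pi_\ell Y-\sin2\pi h\|_2^2\le C\big((mr)^dr^{2\beta}+\|\Pi_{2\ell}\zeta_1\|_2^2+\|\Pi_{2\ell}\zeta_2\|_2^2\big).$$
The right side does not involve $h$, and has bounded expectation.

Clip $\Pi_\ell Y$ to $[-\frac12,\frac12]$, apply $\frac1{2\pi}\arcsin$, and add $\psi_b$. Since $|h|\le1/12$, the expected truncated squared error per sample is at most $C(mr)^{-d}+Ce^{-c'm^d}\le C\nu^{-2\beta/(2\beta+d)}$.

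**Lower bound.** Use the bump construction of Section 5 with $j=0$, which is valid for every $d\ge1$. Replace $g$ by $r^\beta g(\cdot/r)$ and $S$ by $Sr$. There are now of order $(L/r)^d$ bumps. If $B(t)=O(t^2)$, then $V=O((mr)^dr^{2\beta})=O(1)$ in Lemma 6, so each sign is erased with probability at least $c'$. As in (5.2),
$$\operatorname{mse}(\hat f,f_\xi)+\operatorname{mse}(\hat f,f_{\xi'})\ge\tfrac12\operatorname{mse}(f_\xi,f_{\xi'})\ge c'r^{2\beta}(r/L)^d\,\#\{k:\xi_k\ne\xi_k'\}.$$
Reversing the erased signs shows that the minimax risk is at least $c'r^{2\beta}$, which is of order $\nu^{-2\beta/(2\beta+d)}$. For Gaussian noise, $B(t)\le t^2/(8\sigma^2)$, because reduction modulo 1 cannot increase the Bhattacharyya distance. ∎
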